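# A Short Proof of the Ganesh–Thomas–Weinberg Impossibility Theorem for Transaction Fee Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transaction fee mechanism sells space in a block through a miner who need not follow the rules. Ganesh, Thomas, and Weinberg (2024) prove that four natural desiderata conflict when users' values are i.i.d. If equilibria are simple for users, simple for the miner, strongly collusion proof, and off-chain influence proof, then a user whose value is below the supremum of the distribution is included with probability zero.

We give a short, elementary proof of this theorem in the same model. It rests on the sum of two incentive constraints and on one attack: the miner demands an entry fee from one user and, if he refuses, replaces his bid with a fake bid of zero. The proof needs neither Myerson's payment identity nor any comparison between different numbers of users. It also shows that simplicity for the miner is an unnecessary hypothesis.

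As a consequence, simplicity for users can also be dropped from the prior-independent form of the theorem, provided the mechanism must handle the case of a single user.

## 1 Introduction

Blockchains ration block space through transaction fee mechanisms (TFMs). The best-known example is Ethereum's EIP-1559, which with unlimited supply posts a fixed price and burns all payments. In that regime, neither a user, nor the miner, nor a coalition of the two gains by manipulating the inputs to the protocol (Roughgarden, 2021).

Ganesh, Thomas, and Weinberg (2024), henceforth GTW, point out that the miner can still profit by threatening to censor users who do not pay her on the side. They call an equilibrium *off-chain influence proof* if no off-chain mechanism raises the miner's revenue. Their main theorem shows that the weakness of EIP-1559 is unavoidable: only trivial mechanisms combine this property with on-chain simplicity and strong collusion proofness. This paper gives a simpler proof of that theorem.

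**The original proof.** GTW argue in four steps (their Lemmas 6.1, 6.3, and 6.4).

1. Two applications of Myerson's payment identity show that the miner's expected revenue does not depend on any one user's bid.
2. A comparison of the equilibria with $n$ and $n-1$ users shows that it does not depend on that user's presence either. One direction uses collusion proofness, and the other uses miner simplicity.
3. Censoring a user is therefore free, so an entry fee is profitable unless every user has zero expected utility.
4. A separate lemma shows that zero expected utility forces a trivial allocation.

**Replacing a bid instead of deleting it.** Step 2 is needed only because carrying out the threat changes the number of bids. But the miner can censor the user and *bid zero in his place*. The user is punished just as severely, the fake bid costs her nothing, and the protocol sees an ordinary profile of $n$ bids.

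This removes Step 2, and with it miner simplicity and the sequence of equilibria indexed by $n$. The remaining steps also shrink. For Step 1 we add two inequalities and telescope. Steps 3 and 4 merge, because any non-trivial allocation tells the miner which fee to charge.

**Results and Paper Structure.**

- Sections 2 and 3 recall GTW's model and definitions.
- Sections 4.1 and 4.2 contain the whole proof. It applies to any fixed number of users with independent values, and allows atoms and non-identical distributions. It covers randomized mechanisms, miner advice, any block capacity, and both of GTW's main cryptographic models.
- Section 4.3 uses the one-user case with an unbounded distribution to remove user simplicity from the prior-independent impossibility. GTW suggest such a strengthening in their Remark 6.7.

### 1.1 Related work

**Off-Chain Influence Proofness.** The model, the theorem, and the idea of charging one user an entry fee are due to GTW. We know of no proof of the theorem other than theirs. Ganesh, Thomas, and Weinberg (2026) characterize off-chain influence proof mechanisms, and use fabricated bids within off-chain mechanisms for that purpose.

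**Miner Revenue under Collusion Proofness.** Our Lemma 4.1 is known. It is Step 1 above, and versions appear earlier in Chung and Shi (2023) and, for Bayesian incentives, in Shi, Chung, and Wu (2023). We prove it by the standard subdivision argument for revenue equivalence (Myerson, 1981). Shi, Chung, and Wu use the same kind of argument to bound revenue under approximate incentive compatibility.

Fake zero bids are also familiar. Chen, Simchi-Levi, Zhao, and Zhou (2022) and GTW treat them as on-chain deviations, which miner incentive compatibility must rule out. Our contribution is to make the zero bid part of the off-chain threat, where it requires no incentive assumption on the miner.

## 2 Model of Transaction Fee Mechanisms

We follow GTW's Definition 3.1. There are $n\ge1$ users with independent values $v_i\sim\mathcal T_i$, where each $\mathcal T_i$ is a distribution on $\mathbb R_{\ge0}$. Its supremum is
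$$\bar v_i=\inf\{s:\Pr[v_i\le s]=1\}\in[0,\infty].$$
As in GTW, strategies and incentive constraints are defined at every value in $\mathbb R_{\ge0}$. Expected payments and revenues are taken to be finite.

**The block-building process** $\mathcal B$ receives the miner's advice and a finite collection of bids. It determines, possibly at random, which bids are included, what each bid pays, and the miner's reward.

**The on-chain game.** User $i$'s strategy $s_i$ maps his value to zero or more bids. The miner's strategy $s_{\mathsf{mi}}$ chooses the advice, the submitted bids to forward to $\mathcal B$, and any bids to fabricate. In the *plaintext* model she sees the submitted bids. In the *miner-gatekeeper* model she sees only their identifiers.

A user receives his value if one of his bids is included, and makes the payments charged to his forwarded bids. In particular, his utility is zero if none is forwarded. The miner's revenue is her reward less the payments charged to her fabricated bids.

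**The off-chain game.** The miner commits to a mechanism that maps users' messages to off-chain payments and to on-chain strategies for all players. Any user may *abstain*, in which case he pays nothing off-chain and bids as he likes. The mechanism's output for the participants may not depend on the abstaining messages.

Like the original proof, ours uses two features of this model.

- *The miner can censor a given user.* Bids carry identifiers. A user may create extra identifiers, but cannot use another user's.
- *The process $\mathcal B$ treats a fabricated bid as it would treat the same bid from a user.* This is implicit in GTW, and its authors make it explicit in footnote 9 of their 2026 paper.

## 3 Simplicity Definitions

A strategy profile in either game is a *user BNE* if, with the miner's strategy held fixed, the users play a Bayes–Nash equilibrium. Let $\sigma=(s_{\mathsf{mi}},s_1,\dots,s_n)$ be a user BNE of the on-chain game.

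**Definition 3.1 (On-Chain Simplicity).** The profile $\sigma$ is *on-chain user simple* if each user submits a single bid equal to his value, and, given $s_{\mathsf{mi}}$, this is a best response with non-negative utility whatever the other users bid.

It is *on-chain miner simple* if $s_{\mathsf{mi}}$ gives constant advice, neither censors nor fabricates bids, and is a best response to the users' strategies. It is *on-chain simple* if both conditions hold.

**Definition 3.2 (Off-Chain Influence Proofness).** The profile $\sigma$ is *off-chain influence proof* if no user BNE of any off-chain mechanism gives the miner more expected revenue than $\sigma$ does.

**Definition 3.3 (Strong Collusion Proofness).** The profile $\sigma$ is *strongly collusion proof* if, for every user $i$ and value $v_i\ge0$, no joint on-chain deviation by $i$ and the miner increases the expected sum of his utility and her revenue. The expectation is over the other users' values and the randomness of $\mathcal B$.

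## 4 Impossibility Results

Fix a user BNE $\sigma$ and a user $i$. Suppose that $i$ submits $s_i(v)$ while everyone else follows $\sigma$. Averaging over the other users' values and the randomness of $\mathcal B$, let

- $x(v)\in[0,1]$ be the probability that $i$ is included,
- $p(v)$ be his expected payment, and
- $r(v)$ be the miner's expected revenue.

His equilibrium utility is $u(v)=v\,x(v)-p(v)$. He can always submit no bid, so $u(v)\ge0$. In particular, $p(0)\le0$.

We first show that the miner does not care which value user $i$ has. We then use this fact to enforce an entry fee at no cost to her.

### 4.1 Strong Collusion Proofness Implies Constant Interim Revenue

**Lemma 4.1.** *If the user BNE $\sigma$ is strongly collusion proof, then $r(v)=r(0)$ for all $v\ge0$.*

*Proof.* Let $v,w\ge0$. A user with value $v$ does not gain by imitating $w$. A coalition of the miner and a user with value $w$ does not gain by having him imitate $v$. That is,
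$$v\,x(v)-p(v)\ \ge\ v\,x(w)-p(w), \tag{1}$$
$$w\,x(w)-p(w)+r(w)\ \ge\ w\,x(v)-p(v)+r(v). \tag{2}$$
Adding these cancels the payments and leaves $r(v)-r(w)\le(v-w)(x(v)-x(w))$. The right side is symmetric in $v$ and $w$, so it also bounds $|r(v)-r(w)|$. Summing this bound over consecutive points of $0,\frac vk,\frac{2v}k,\dots,v$ gives
$$|r(v)-r(0)|\ \le\ \frac vk\,\bigl(x(v)-x(0)\bigr)\ \le\ \frac vk .$$
Now let $k\to\infty$. ∎

### 4.2 Adding User Simplicity and Off-Chain Influence Proofness Implies a Trivial Allocation

**Theorem 4.2.** *Consider $n\ge1$ users with independent values. Let $\sigma$ be a strongly collusion proof and off-chain influence proof user BNE. If $n\ge2$, assume also that $\sigma$ is on-chain user simple. Then every user $i$ is included with probability zero at every value $w<\bar v_i$.*

*Proof.* Suppose that $x(w)>0$ for some user $i$ and some $w<\bar v_i$. Choose $z$ with $w<z<\bar v_i$, and set
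$$f=(z-w)\,x(w)>0 .$$

*The attack.* The miner asks user $i$ to pay $f$ off-chain. All other users can only abstain, and everyone may bid as he likes. She commits to the following rule.

- If $i$ pays, she plays $s_{\mathsf{mi}}$.
- Otherwise, she keeps only the bids carrying the identifiers $j\in\{1,\dots,n\}\setminus\{i\}$. She then plays $s_{\mathsf{mi}}$ as though $i$ had submitted $s_i(0)$, fabricating that submission herself.

This rule needs no more information than $s_{\mathsf{mi}}$ has, so it is available in both cryptographic models.

*The equilibrium.* Let all users bid as in $\sigma$, and let $i$ pay exactly when $u(v_i)\ge f$. This is optimal for $i$: the best he can get by paying is $u(v_i)-f$, and refusing gives him $0$.

Whether or not $i$ pays, a user $j\ne i$ faces $s_{\mathsf{mi}}$ and a profile of other bids that he cannot affect. Bids under his extra identifiers may be discarded, but that is the same as not submitting them. By user simplicity, bidding his value remains optimal. So these strategies form a user BNE.

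*The revenue.* By Lemma 4.1, the miner's expected revenue under $\sigma$ is $r(0)$. Under the attack, conditioned on $v_i$, she expects
$$
\begin{cases}
r(v_i)+f\ =\ r(0)+f & \text{if } i \text{ pays},\\[2pt]
r(0)-p(0)\ \ge\ r(0) & \text{if } i \text{ refuses}.
\end{cases}
$$
User $i$ pays whenever $v_i\ge z$, since (1) then gives
$$u(v_i)\ \ge\ u(w)+(v_i-w)\,x(w)\ \ge\ f .$$
The miner therefore gains at least $f\cdot\Pr[v_i\ge z]$, which is positive because $z<\bar v_i$. This contradicts off-chain influence proofness. ∎

Both forms of GTW's impossibility result follow.

**Corollary 4.3 (GTW, Theorems 6.5 and 6.6).**

1. *Let values be i.i.d. from $\mathcal T$. For each number of users, take a user BNE that is on-chain simple, off-chain influence proof, and strongly collusion proof. In each of these equilibria, a user whose value is below the supremum of $\mathcal T$ is included with probability zero.*
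2. *No block-building process admits, for every $\mathcal T$, equilibria with these three properties that include some user with positive probability.*

*Proof.* For the first claim, apply Theorem 4.2 to each equilibrium. For the second, take $\mathcal T$ uniform on $[0,1]$, so that all values lie below the supremum almost surely. ∎

### 4.3 Unbounded Values Give an Impossibility Without Simplicity

With one user, Theorem 4.2 assumes neither form of simplicity. If his value is unbounded, this case alone determines the allocation on every input.

**Corollary 4.4.** *Let $\mathcal T$ have unbounded support. Suppose that, with a single user whose value is drawn from $\mathcal T$, the process $\mathcal B$ has a strongly collusion proof and off-chain influence proof user BNE. Then on every input, with any number of bids, $\mathcal B$ includes each bid with probability zero.*

*Proof.* Theorem 4.2 gives $x\equiv0$. At value $v$, the joint utility of the user and the miner is thus $r(v)-p(v)$. By (2) with $w=0$, this is at most $r(0)-p(0)$.

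Suppose that, given advice $a$ and bids $b_1,\dots,b_N$, the process includes some bid $b_\ell$ with probability $q>0$. Let the user submit $b_\ell$, and let the miner forward it, give advice $a$, and fabricate the other bids. Their joint utility is $qv+K$, where $K$ does not depend on $v$. For large $v$ this exceeds $r(0)-p(0)$, contradicting strong collusion proofness. ∎

**Remark 4.5.** GTW's Remark 6.7 suggests that their prior-independent impossibility should survive without user simplicity. Corollary 4.4, applied to the exponential distribution, confirms this when an equilibrium is required for every number of users, as in their Theorem 6.5. It does not address a mechanism tailored to one bounded distribution, or one that is only required to work for two or more users.

## 5 Conclusion

Strong collusion proofness makes the miner indifferent between a user's true bid and a bid of zero. She can supply the zero bid herself, so she loses nothing by excluding him. When the other users have dominant strategies, she can therefore charge him for any surplus that the mechanism leaves him. User simplicity enters the proof only to keep those other users in equilibrium, and miner simplicity does not enter at all.
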